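# Adaptive matrix algebras in nonconvex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study, without convexity assumptions, the adaptive $\mathcal L^{(k)}$QN methods in which the BFGS correction is applied to a projection of the Hessian approximation that leaves the search vector unchanged. This class contains BFGS itself and methods with $O(n)$ cost per step. For a function $f$ with locally Lipschitz gradient and strong Wolfe steps, we prove that the iterates cannot converge to a non-stationary point. Suppose also that the iterates are bounded, and that the oscillation of $f$ along each step is at most a fixed multiple of the decrease obtained. Then $\liminf\|\nabla f(x_k)\|=0$, unless a level surface of $f$ contains an arc lying in the tangent hyperplanes at all its points. Almost every perturbation of $f$ by a polynomial of sufficiently high degree removes all such arcs. In this sense, with such steps, the methods are globally convergent for almost every function with bounded level sets, in every dimension. For one choice of the algebras, with $O(n)$ cost per step, the same holds for every real analytic function with bounded level sets.

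*MSC:* 65K10, 90C53, 90C26

*Keywords:* Nonconvex minimization, Quasi-Newton methods, Matrix algebras, Global convergence

## 1. Introduction

A BFGS-type method for the minimization of $f:\mathbb R^n\to\mathbb R$ generates points $x_{k+1}=x_k+\lambda_kd_k$, where $d_k=-B_k^{-1}g_k$, $g_k=\nabla f(x_k)$, and $B_k$ is real symmetric positive definite (pd). With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, the matrices are updated by

$$B_{k+1}=\Phi(\tilde B_k,s_k,y_k),\qquad \Phi(B,s,y)=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts}.$$

The choice $\tilde B_k=B_k$ gives BFGS. In the $\mathcal L$QN methods of Di Fiore, Fanelli, Lepore and Zellini [7], $\tilde B_k$ is the projection of $B_k$ onto a matrix algebra of low complexity. Cipolla, Di Fiore, Tudisco and Zellini [2] proposed to adapt the algebra at each step, so that $\tilde B_k$ and $B_k$ define the same search direction. Later, Cipolla, Di Fiore and Zellini [3,4] showed that the projection can be made to satisfy

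$$\tilde B_kd_k=B_kd_k\tag{1}$$

with $O(n)$ operations and memory. We call *adaptive* the methods whose projections satisfy (1). BFGS is one of them.

The convergence theorems in [2,4,7], like Powell's theorem for BFGS [18], rest on a bound

$$\|y_k\|^2/y_k^Ts_k\le \text{const}.\tag{2}$$

This bound comes from convexity. It cannot be guaranteed in advance for nonconvex problems, such as neural network training, to which these methods have been applied [1,8]. Nor can it simply be dropped. The examples of Powell [19], Dai [5,6] and Mascarenhas [14,15] show that BFGS may cycle with gradients bounded away from zero, even with exact line searches and with $f$ convex on each search line.

One remedy is to modify or skip the update [13]. For the unmodified update, the closest positive results known to us require exact line searches, under which BFGS and DFP generate the same points [9]. Pu and Yu [21] proved that, if the iterates converge, their limit is stationary. Powell [20] proved that $\liminf\|g_k\|=0$ when $n=2$, $f$ is $C^2$ with bounded level sets, and each search finds the first local minimizer.

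In this paper we show that, under a natural condition on the line search, failure requires a geometric degeneracy of $f$. Let $\nabla f$ be locally Lipschitz and let $n$ be arbitrary. Without assuming (2), we prove the following.

- With strong Wolfe steps, no adaptive method can converge to a non-stationary point (Theorem 1).
- Let the iterates be bounded and the steps *admissible* (Definition 2). The first local minimizer on the search line is admissible, and so is any strong Wolfe step along which $f$ is monotone or convex. Then $\liminf\|g_k\|=0$, unless $f$ has a *flat arc*, that is, an arc of a level surface lying in the tangent hyperplanes at all its points (Theorem 2).
- Almost every perturbation of $f$, in a fixed finite-dimensional family, has no flat arc. For the perturbed function, every bounded run of every adaptive method with admissible steps satisfies $\liminf\|g_k\|=0$ (Theorem 3). No starting point or initial matrix is excluded.
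- For an explicit choice of the algebras with $O(n)$ cost per step, and admissible steps, $\liminf\|g_k\|=0$ for every real analytic $f$ with a bounded initial level set (Theorem 4).

To our knowledge, the first three statements are new also for BFGS.

The main tool is a second rank-two updating formula, satisfied by a Schur complement of $B_k^{-1}$ (Lemma 3). Condition (1) ensures that the projection does not increase the trace of this matrix. The two formulas together control the total variation of the suitably normalized search directions.

## 2. Notation and preliminaries

Throughout, $n\ge2$ and $f$ has a locally Lipschitz gradient. Vector norms are Euclidean, and $A\preceq B$ means that $B-A$ is positive semidefinite. We write $\mathcal I_0=\{x: f(x)\le f(x_0)\}$.

For a real orthogonal $U$, let $\mathcal L=\operatorname{sd}U$ be the algebra of the matrices $UDU^T$ with $D$ diagonal. The best approximation of $B$ in $\mathcal L$, in the Frobenius norm, is

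$$\mathcal L_B=U\operatorname{diag}\big((U^TBU)_{ii}\big)U^T.$$

We need four standard properties.

**Lemma 1.** *If $B$ is pd, then $\mathcal L_B$ is pd and*

$$\operatorname{tr}\mathcal L_B=\operatorname{tr}B,\qquad \det\mathcal L_B\ge\det B,\qquad \operatorname{tr}\mathcal L_B^{-1}\le\operatorname{tr}B^{-1},\qquad \mathcal L_B^{-1}\preceq nB^{-1}.$$

**Proof.** We may take $U=I$. The first relation is clear, and the second is Hadamard's inequality. The third follows from $B_{ii}(B^{-1})_{ii}\ge1$. Finally, $\mathcal L_B^{-1/2}B\mathcal L_B^{-1/2}$ is pd with trace $n$, so $B\preceq n\mathcal L_B$. □

**Definition 1.** A set $\Gamma\subset\mathbb R^n$ is *flat* for $f$ if

$$f(x')=f(x)\quad\text{and}\quad\nabla f(x)^T(x'-x)=0\qquad\text{for all }x,x'\in\Gamma .$$

A *flat arc* is a flat set which is the image of a nondegenerate compact interval under a continuous injective map.

A segment on which $f$ is constant is a flat arc. Another example is an arc of the circle along which a toroidal level surface rests on a plane. All the points of a flat set are stationary for the restriction of $f$ to the affine hull of the set.

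## 3. The adaptive Secant scheme

We consider Algorithm 3.2 of [2], with the scaling parameter $\sigma_k$ of that paper equal to $1$.

**Algorithm 3.1** (Adaptive $\mathcal L^{(k)}$QN). Given $x_0$ and $B_0$ pd, repeat for $k=0,1,\dots$ while $g_k\neq0$:

1. Set $d_k=-B_k^{-1}g_k$.
2. Choose $\mathcal L^{(k)}=\operatorname{sd}U_k$ such that $\tilde B_k=\mathcal L^{(k)}_{B_k}$ satisfies (1).
3. Choose $\lambda_k>0$ and set $x_{k+1}=x_k+\lambda_kd_k$.
4. Set $B_{k+1}=\Phi(\tilde B_k,s_k,y_k)$.

We always assume that $g_k\ne0$ for all $k$, since otherwise a stationary point has been found.

**Remark 1.** If $U_k$ diagonalizes $B_k$, we obtain BFGS. A cheaper choice is given in [3,4]. Let $P_k$ be the orthogonal projector onto $\mathcal S_k=\operatorname{span}(d_k,g_k)$. Take as first columns of $U_k$ an orthonormal basis of $\mathcal S_k$ made of eigenvectors of $P_kB_kP_k$. Whatever the other columns are,

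$$\tilde B_kd_k=P_kB_kd_k=-g_k,$$

so (1) holds. Such a $U_k$ can be taken to be a product of at most two Householder matrices. Then $B_{k+1}$ is a diagonal matrix plus a matrix of rank at most six, and the linear algebra of a step costs $O(n)$.

**Definition 2.** Fix $0<c_1<c_2<1$ and $c_3\ge1$, and let $\chi_k(\lambda)=f(x_k+\lambda d_k)$. The step $\lambda_k>0$ is *admissible* if

$$\chi_k(\lambda_k)\le\chi_k(0)+c_1\lambda_k\chi_k'(0),\tag{3a}$$

$$|\chi_k'(\lambda_k)|\le c_2|\chi_k'(0)|,\tag{3b}$$

$$|\chi_k(\lambda)-\chi_k(0)|\le c_3\big(\chi_k(0)-\chi_k(\lambda_k)\big)\quad\text{for }0\le\lambda\le\lambda_k.\tag{3c}$$

We also call $\lambda_k$ admissible if $\chi_k$ is nonincreasing on $[0,\lambda_k]$ and $\chi_k'(\lambda_k)=0$. Such a step satisfies (3b) and (3c).

**Remark 2.** Conditions (3a) and (3b) are the strong Wolfe conditions [16]. Condition (3c) forbids crossing a hill or a valley which is out of proportion to the decrease obtained. A strong Wolfe step satisfies it with $c_3=1$ if $\chi_k$ is monotone on $[0,\lambda_k]$, and with $c_3=1/c_1$ if $\chi_k$ is convex there. If $\chi_k$ is bounded below, admissible steps exist: take the least $\lambda>0$ with $\chi_k'(\lambda)=c_2\chi_k'(0)$.

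We shall use the quantities

$$\gamma_k=g_k^TB_k^{-1}g_k,\qquad \delta_k=-g_k^Ts_k,\qquad\rho_k=y_k^Ts_k,\qquad p_k=d_k/\gamma_k,\qquad q_k=p_{k+1}-p_k.$$

Thus $g_k^Tp_k=-1$ and $s_k=\delta_kp_k$. Condition (3b) gives

$$(1-c_2)\delta_k\le\rho_k\le2\delta_k.\tag{4}$$

In particular $\rho_k>0$, so all the $B_k$ are pd. If $\|y_k\|\le L\|s_k\|$, then $\rho_k\le L\|s_k\|^2$, and (4) yields

$$s_k^Tp_k=\|s_k\|\,\|p_k\|=\delta_k\|p_k\|^2\ge(1-c_2)/L.\tag{5}$$

The first part of the next lemma is Zoutendijk's condition [16]. The second is the classical argument for hemivariate functions [17, Section 14.1].

**Lemma 2.** *Let the steps be admissible and $\{x_k\}$ bounded, and put $f_*=\lim f(x_k)$. Then*

$$\sum_k\|p_k\|^{-2}<\infty.\tag{6}$$

*Moreover, either $s_k\to0$, or $f\equiv f_*$ on a nondegenerate segment whose endpoints are limit points of $\{x_k\}$.*

**Proof.** Let $L$ be a Lipschitz constant of $\nabla f$ on a ball containing the iterates. If (3a) holds, then (5) gives

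$$f(x_k)-f(x_{k+1})\ge c_1\delta_k\ge \frac{c_1(1-c_2)}{L\|p_k\|^2}.$$

For a step of the second kind, the slope of $f$ along the step, at distance $t$ from $x_k$, is at most $-1/\|p_k\|+Lt$. Hence the step has length at least $1/(L\|p_k\|)$, and by monotonicity the decrease is at least $1/(2L\|p_k\|^2)$. Summing over $k$ proves (6).

If $s_k\not\to0$, a subsequence of the segments $[x_k,x_{k+1}]$ converges to a nondegenerate segment. By (3c), $f\equiv f_*$ on it. □

## 4. A second updating formula

Set

$$K_k=B_k^{-1}-\gamma_kp_kp_k^T,\qquad\tilde K_k=\tilde B_k^{-1}-\gamma_kp_kp_k^T.$$

For every vector $w$,

$$w^TK_kw=\min_{\tau\in\mathbb R}\,(w-\tau g_k)^TB_k^{-1}(w-\tau g_k).$$

By (1) we have $\tilde B_k^{-1}g_k=B_k^{-1}g_k$, so the same formula relates $\tilde K_k$ to $\tilde B_k^{-1}$. Therefore $K_k$ and $\tilde K_k$ are positive semidefinite, and by Lemma 1

$$K_kg_k=\tilde K_kg_k=0,\qquad\operatorname{tr}\tilde K_k\le\operatorname{tr}K_k,\qquad\tilde K_k\preceq nK_k.\tag{7}$$

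Since $\tilde B_ks_k=-\lambda_kg_k$, the update reads

$$B_{k+1}=\tilde B_k-\frac{g_kg_k^T}{\gamma_k}+\frac{y_ky_k^T}{\rho_k}.\tag{8}$$

By the Cauchy–Schwarz inequality, both $B_k$ and $\tilde B_k$ are $\succeq g_kg_k^T/\gamma_k$.

Formula (8) involves the gradients and their differences. The next one involves the vectors $p_k$ and their differences. For exact line searches it is related to the conjugate gradient form of variable metric methods (see [20]), but it holds for any step with $\rho_k>0$.

**Lemma 3.** *We have*

$$K_{k+1}=\tilde K_k+\rho_kp_kp_k^T-\gamma_{k+1}q_kq_k^T.\tag{9}$$

**Proof.** We drop the index $k$ and write $+$ for $k+1$. Put $t=\delta/\rho$, $w=\tilde Ky$ and $\kappa=y^Tw$. Since $\tilde Kg=0$ and $g^Tp=-1$,

$$\tilde Kg_+=w,\qquad g_+^Tw=\kappa,\qquad g_+^Tp=(1-t)/t.$$

The inverse form of the update is $B_+^{-1}=V\tilde B^{-1}V^T+ss^T/\rho$, where $V=I-tpy^T$. As $Vp=0$, we may replace $\tilde B^{-1}$ by $\tilde K$, and obtain

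$$B_+^{-1}=\tilde K-t(pw^T+wp^T)+t^2(\kappa+\rho)pp^T.$$

It follows that

$$-\gamma_+p_+=B_+^{-1}g_+=tw+\big(t(1-t)\rho-t^2\kappa\big)p,\qquad\gamma_+=t^2\kappa+(1-t)^2\rho.$$

Hence $\gamma_+q=-tw-(1-t)\rho p$. Using $p_+=p+q$, we get

$$\begin{aligned}K_++\gamma_+qq^T&=B_+^{-1}-\gamma_+pp^T-p(\gamma_+q)^T-(\gamma_+q)p^T\\&=\tilde K+\big(t^2(\kappa+\rho)-\gamma_++2(1-t)\rho\big)pp^T=\tilde K+\rho pp^T.\qquad\square\end{aligned}$$

Given $L>0$, define the nonnegative numbers

$$E_k=\operatorname{tr}\Big(B_k-\frac{g_kg_k^T}{\gamma_k}\Big)+L^2\operatorname{tr}K_k,\qquad D_k=\frac{\|g_{k+1}\|^2}{\gamma_{k+1}}+L^2\gamma_{k+1}\|q_k\|^2,$$

and put $c_0=2+(1-c_2)^{-1}$.

**Lemma 4.** *If (3b) holds and $\|y_k\|\le L\|s_k\|$, then*

$$E_{k+1}+D_k\le E_k+c_0L^2\|s_k\|\,\|p_k\|,\qquad D_k\ge2L\|g_{k+1}\|\,\|q_k\|.\tag{10}$$

**Proof.** Take traces in (8) and (9). By Lemma 1 and (7),

$$E_{k+1}+D_k\le E_k+\frac{\|y_k\|^2}{\rho_k}+L^2\rho_k\|p_k\|^2.$$

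Now apply (4) and the equalities $\|s_k\|^2/\delta_k=\delta_k\|p_k\|^2=\|s_k\|\|p_k\|$. The bound on $D_k$ is the inequality between the arithmetic and geometric means. □

**Theorem 1.** *In Algorithm 3.1 let the steps satisfy (3b). Suppose that all but finitely many iterates lie in a closed ball of radius $R$, on which $\nabla f$ has Lipschitz constant $L$. Then*

$$\liminf\|g_k\|\le c_0LR.$$

*In particular, if $x_k\to x_*$, then $\nabla f(x_*)=0$.*

**Proof.** We may centre the ball at the origin. If the claim is false, there are $\varepsilon>c_0LR$ and $j$ such that $\|g_k\|\ge\varepsilon$ and $\|x_k\|\le R$ for $k\ge j$. Put

$$S_k=\sum_{i=j}^{k-1}s_i^Tp_i,\qquad V_k=\sum_{i=j}^{k-1}\|q_i\|.$$

Summing (10) gives $2L\varepsilon V_k\le E_j+c_0L^2S_k$. Summation by parts gives

$$S_k=x_k^Tp_k-x_j^Tp_j-\sum_{i=j}^{k-1}x_{i+1}^Tq_i\le2R\big(\|p_j\|+V_k\big).$$

Consequently

$$\Big(1-\frac{c_0LR}{\varepsilon}\Big)S_k\le2R\|p_j\|+\frac{RE_j}{L\varepsilon}.$$

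This is impossible, because $S_k\to\infty$ by (5). If $x_k\to x_*$, apply the result to balls centred at $x_*$, with $L$ fixed and $R\to0$. □

## 5. Convergence analysis

In view of Lemma 2 and Theorem 1, the remaining case is that of a path of infinite length made of ever shorter steps. In Lemmas 5–7 we assume:

**(H)** The steps are admissible, $\{x_k\}$ is bounded, $s_k\to0$, and $\|g_k\|\ge\varepsilon>0$ for all $k$.

Let $L$ be a Lipschitz constant of $\nabla f$ on a closed ball containing the iterates, and set $\ell=\varepsilon/(8c_0L)$. Starting from an index $k_0$ such that $\|s_k\|\le\ell$ for $k\ge k_0$, divide the indices into consecutive finite *blocks* $J_1,J_2,\dots$ with

$$\ell\le\sum_{k\in J_m}\|s_k\|\le2\ell.$$

This is possible because $\sum\|s_k\|=\infty$ by Theorem 1. For a block $J=\{j,\dots,j+N-1\}$, write

$$\bar J=J\cup\{j+N\},\qquad a=\max_{k\in\bar J}\|p_k\|,\qquad h=\max_{k\in J}\|s_k\|.$$

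As the block moves to infinity, $h\to0$ by (H) and $a\to\infty$ by (6). All asymptotic notation refers to this limit. The letters $c$ and $C$ denote positive constants independent of the block.

We first select blocks on which the search direction varies little. The idea of exploiting slowly varying directions appears, for conjugate gradient methods, in [10].

**Lemma 5.** *There is an infinite sequence of blocks on which*

$$\sum_{k\in J}\|q_k\|\le\frac a4,\qquad\sum_{k\in J}\frac1{\gamma_{k+1}}\le\frac{La}{2\varepsilon},\qquad\max_{k\in\bar J}E_k\le Ca^4,\tag{11}$$

$$\min_{k\in\bar J}\|p_k\|\ge\frac{3a}4,\qquad\delta_k\le\frac{4\|s_k\|}{3a},\qquad\frac{\delta_k}{\gamma_{i+1}}\le\frac{Lh}{\varepsilon}\qquad(i,k\in J).\tag{12}$$

*It can be chosen so that the polygons $x_j,\dots,x_{j+N}$, parametrized by arc length on $[0,\ell]$, converge uniformly to an injective curve $\varphi$. On this curve $f=f_*$ and $\|\nabla f\|\ge\varepsilon$.*

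**Proof.** Put

$$W_m=\sum_{k\in J_m}\|s_k\|\|p_k\|,\qquad\Delta_m=\sum_{k\in J_m}D_k,\qquad S_m=W_1+\dots+W_m.$$

By (5), $S_m\to\infty$. Since $W_m\ge\ell\min_{k\in J_m}\|p_k\|$, (6) gives $\sum_m W_m^{-2}<\infty$. By (10), both $\Delta_1+\dots+\Delta_m$ and every $E_k$ with $k\in\bar J_m$ are at most $E_{k_0}+c_0L^2S_m$.

Consider the terms $W_i$ of the sum $S_m$. Those with $\Delta_i>2c_0L^2W_i$ contribute at most $S_m/2+C$. Those with $W_i<S_i^{1/4}$ satisfy $W_i\le S_m^{3/4}W_i^{-2}$, so they contribute at most $CS_m^{3/4}$. As $S_m\to\infty$, infinitely many blocks are of neither kind. They satisfy

$$\Delta_m\le2c_0L^2W_m,\qquad S_m\le W_m^4.$$

On such a block $W_m\le2\ell a$. This gives the bound on $E_k$, and also

$$\sum_{k\in J}D_k\le4c_0L^2\ell a=L\varepsilon a/2.$$

The other two bounds in (11) follow from $D_k\ge2L\varepsilon\|q_k\|$ and $D_k\ge\varepsilon^2/\gamma_{k+1}$.

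Let $p$ be one of the vectors $p_k$, $k\in\bar J$, with norm $a$. Then $\|p_k-p\|\le a/4$ on $\bar J$. Together with (11) and $\delta_k=\|s_k\|/\|p_k\|$, this proves (12).

Moreover, each unit vector $p_k/\|p_k\|$ has inner product at least $3/4$ with $p/a$. So the points of the polygon with parameters $t$ and $t'$ are at a distance between $\frac34|t-t'|$ and $|t-t'|$. By the Arzelà–Ascoli theorem a subsequence of the polygons converges uniformly, and its limit $\varphi$ obeys the same bounds. Since $h\to0$, every $\varphi(t)$ is a limit point of $\{x_k\}$, which proves the last assertion. □

From now on we consider only these blocks. The determinant shows that they contain few steps compared with $\log a$.

**Lemma 6.** *We have $N=o(\log a)$.*

**Proof.** Recall that $\det\Phi(B,s,y)=\det B\cdot y^Ts/s^TBs$, and note that $s_k^T\tilde B_ks_k=\delta_k^2/\gamma_k$. By Lemma 1, (4) and (12),

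$$\frac{\gamma_{k+1}\det B_{k+1}}{\gamma_k\det B_k}\ge\frac{\rho_k\gamma_{k+1}}{\delta_k^2}\ge\frac ch\qquad(k\in J).\tag{13}$$

Let $\hat B_k$ be the compression of $B_k$ to the hyperplane $g_k^\perp$. In an orthonormal basis ending with $g_k/\|g_k\|$, the last diagonal entry of $B_k^{-1}$ is $\gamma_k/\|g_k\|^2$. Its Schur complement is the restriction of $K_k$ to $g_k^\perp$. This restriction therefore equals $\hat B_k^{-1}$, and

$$\gamma_k\det B_k=\|g_k\|^2\det\hat B_k.$$

Also, $\hat B_k$ is the compression of the positive semidefinite matrix $B_k-g_kg_k^T/\gamma_k$. Hence its eigenvalues lie in $[L^2/E_k,\,E_k]$. By (11),

$$c\,a^{-4(n-1)}\le\gamma_k\det B_k\le C\,a^{4(n-1)}\qquad(k\in\bar J).$$

Multiplying the inequalities (13), we get $N\log(c/h)\le8(n-1)\log a+C$. The claim follows because $h\to0$ and $a\to\infty$. □

Each projection can enlarge $K_k$ by at most a factor $n$. By Lemma 6, a block is too short for these factors to destroy the near orthogonality between gradients and later steps.

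**Lemma 7.** *We have $g_i^T(x_k-x_i)\to0$, uniformly for $i\le k$ in $\bar J$.*

**Proof.** Put $Q_k=K_k+a^{-1}p_kp_k^T$. For small $h$ and $k\in J$, (4) and (12) give $\rho_k\le1/a$. So (9) and (7) imply

$$K_{k+1}+\gamma_{k+1}q_kq_k^T\preceq nQ_k.$$

Both terms on the left are positive semidefinite, so each is $\preceq nQ_k$. Furthermore, $p_{k+1}p_{k+1}^T\preceq2p_kp_k^T+2q_kq_k^T$, and $2/a\le L\gamma_{k+1}/\varepsilon$ by (11). Therefore

$$Q_{k+1}\preceq\beta Q_k,\qquad\beta=n+2+nL/\varepsilon.$$

Since $K_ig_i=0$ and $g_i^Tp_i=-1$, we have $g_i^TQ_ig_i=1/a$. For $i\le k$ in $\bar J$ it follows that

$$(g_i^Tp_k)^2\le a\,g_i^TQ_kg_i\le\beta^N.$$

By (12) and Lemma 6,

$$|g_i^T(x_k-x_i)|\le\beta^{N/2}\sum_{r\in J}\delta_r\le\frac{8\ell}{3}\,\frac{\beta^{N/2}}{a}\longrightarrow0.\qquad\square$$

We can now prove the main result.

**Theorem 2.** *Let Algorithm 3.1 be run with admissible steps, and suppose that $\{x_k\}$ is bounded. Then either*

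$$\liminf\|g_k\|=0,$$

*or the set $\{x:f(x)=f_*\}$ contains a flat arc on which $\nabla f$ does not vanish.*

**Proof.** Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. If $s_k\not\to0$, Lemma 2 provides a segment on which $f\equiv f_*$, with $\nabla f\ne0$ at its endpoints. A short piece of it is the required arc.

If $s_k\to0$, then (H) holds. Let $\varphi$ be the curve of Lemma 5. For $t\le t'$, the points $\varphi(t)$ and $\varphi(t')$ are limits of vertices $x_i$ and $x_k$ with $i\le k$ in $\bar J$. Lemma 7 gives

$$\nabla f(\varphi(t))^T\big(\varphi(t')-\varphi(t)\big)=0\qquad(0\le t\le t'\le\ell).$$

Thus $\nabla f(\varphi(t))$ is normal to the affine hull $A_t$ of $\varphi([t,\ell])$.

The affine spaces $A_t$ decrease with $t$, and their dimensions take finitely many values. Hence $A_t$ equals a fixed space $A$ for all $t$ in some interval $[t_1,t_2]$ with $t_1<t_2$. The arc $\varphi([t_1,t_2])$ lies in $A$, and at each of its points $\nabla f$ is nonzero and normal to $A$. As $f\equiv f_*$ on it, the arc is flat. □

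**Corollary 1.** *Suppose that $\mathcal I_0$ is bounded and contains no flat arc, and that the steps are admissible. Then $s_k\to0$, and a subsequence of $\{x_k\}$ converges to a stationary point. If a limit point is a strict local minimizer, the whole sequence converges to it.*

**Proof.** The first two assertions follow from Lemma 2 and Theorem 2. Since $\{x_k\}$ is bounded and $s_k\to0$, its set of limit points is connected. This set lies in $\{f=f_*\}$, where a strict local minimizer is isolated. □

**Remark 3.** The second alternative in Theorem 2 cannot be removed. In Dai's example [6], the BFGS iterates are bounded and each step minimizes a convex line function, so the steps are admissible. The gradients nevertheless stay away from zero. The sides of the limiting polygon are flat arcs.

**Remark 4.** Condition (3c) has been used only to obtain $s_k\to0$. Theorem 2 therefore holds also for arbitrary strong Wolfe steps such that $s_k\to0$.

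## 6. Convergence for almost every function

We now show that flat arcs are exceptional, in the sense of prevalence [12]. Set

$$M=\lfloor(n+1)^2/4\rfloor+2.$$

Let $\mathcal P$ be the space of real polynomials in $n$ variables of degree at most $m$, for a fixed $m\ge2M-1$. Fix also a smooth function $\omega>0$. The choice $\omega=1$ gives polynomial perturbations. The choice $\omega(x)=e^{-\|x\|^2}$ gives bounded perturbations, which preserve the boundedness of all the level sets of $f$.

**Proposition 1.** *For Lebesgue-almost every $\pi\in\mathcal P$, every flat set of $F=f+\omega\pi$ has fewer than $M$ points.*

**Proof.** First, the values and gradients of $\omega\pi$ at $M$ distinct points $z_1,\dots,z_M$ can be prescribed arbitrarily. Indeed, for an affine function $l$, the function

$$\omega(x)\,l(x)\prod_{r\ne i}\|x-z_r\|^2$$

vanishes with its gradient at each $z_r$, $r\neq i$. Its value and gradient at $z_i$ can be assigned by the choice of $l$.

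For $1\le j\le n$, let $\mathcal M_j$ be the manifold of tuples $\xi=(A,z_1,\dots,z_M)$, where $A$ is an affine subspace of dimension $j$ and the $z_i$ are distinct points of $A$. Its dimension is

$$\mu=(j+1)(n-j)+Mj.$$

Locally on $\mathcal M_j$, choose a smoothly varying basis $v_1,\dots,v_j$ of the direction space of $A$. If $F$ has a flat set of $M$ points, then these points and their affine hull solve, for some $j$, the equations

$$F(z_i)=F(z_1)\quad(2\le i\le M),\qquad v_r^T\nabla F(z_i)=0\quad(1\le i\le M,\ 1\le r\le j).\tag{14}$$

There are $\nu=Mj+M-1$ equations. We have $\nu>\mu$, because $(j+1)(n-j)\le(n+1)^2/4$.

System (14) has the form $G(\xi)\pi=b(\xi)$. The vector $b$ is locally Lipschitz. The matrix $G$ is smooth, and has rank $\nu$ by the first paragraph.

Cover $\mathcal M_j$ by countably many charts, on each of which a fixed $\nu\times\nu$ submatrix of $G$ is invertible. On such a chart, (14) expresses $\nu$ coefficients of $\pi$ as locally Lipschitz functions of $\xi$ and of the other coefficients. The corresponding polynomials form a locally Lipschitz image of an open set of dimension $\dim\mathcal P-\nu+\mu<\dim\mathcal P$. This image has measure zero, and so has the union over the charts and over $j$. □

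**Theorem 3.** *Let $f$ have a locally Lipschitz gradient. For almost every $\pi\in\mathcal P$, the function $F=f+\omega\pi$ has the following property. For every $x_0$, every pd $B_0$, every choice of algebras satisfying (1) and every choice of admissible steps, if the iterates of Algorithm 3.1 applied to $F$ are bounded, then*

$$\liminf\|\nabla F(x_k)\|=0.$$

*In particular this holds for BFGS, and for the $O(n)$ methods of Remark 1, whenever $\{x:F(x)\le F(x_0)\}$ is bounded.*

**Proof.** By Proposition 1, $F$ has no flat arc. Apply Theorem 2. □

Taking $f=0$ and $\omega=1$, we see that almost every polynomial of degree $m\ge2M-1$ has this property.

## 7. A convergent algorithm for analytic functions

An analytic function with bounded level sets is not constant on any segment, but it may have curved flat arcs. The freedom left in the choice of the algebra allows us to dispose of these as well.

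Let $P_k$ be as in Remark 1, and let $\Pi_k=I-P_k$. Every real symmetric matrix is orthogonally similar to a matrix with constant diagonal [11, Section 2.2]. So the remaining columns $u$ of $U_k$ can be chosen in such a way that $u^TB_ku$ is the same for all of them. The projection is then available without forming $U_k$.

**Algorithm 7.1** (Balanced $\mathcal L^{(k)}$QN). Run Algorithm 3.1 with

$$\tilde B_k=P_kB_kP_k+\tau_k\Pi_k,\qquad\tau_k=\operatorname{tr}(\Pi_kB_k)/\operatorname{tr}\Pi_k.$$

The last term is omitted if $\Pi_k=0$.

Here $B_{k+1}$ is a multiple of the identity plus a symmetric matrix with range in $\operatorname{span}(d_k,g_k,y_k)$. Starting, say, from $B_0=I$, the linear algebra of each step needs $O(n)$ operations and memory. For a different $O(n)$ method, the memoryless BFGS method, Shanno [22] obtained a convergence result under the hypothesis $s_k\to0$.

**Theorem 4.** *Let $\mathcal I_0$ be bounded, and suppose that $f$ is not constant on any nondegenerate segment in $\mathcal I_0$. Then Algorithm 7.1 with admissible steps satisfies $\liminf\|g_k\|=0$. In particular, this holds for every real analytic $f:\mathbb R^n\to\mathbb R$ with $\mathcal I_0$ bounded.*

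**Proof.** By Lemma 2, $s_k\to0$. If the conclusion fails, (H) holds. We show that the curve $\varphi$ of Lemma 5 is then a segment, which is a contradiction. We work on the blocks of that lemma, with $a$ large and $h$ small.

*Step 1: a lower bound for $\tau_{k+1}$.* Let $k\in J$. The secant equation $B_{k+1}s_k=y_k$, together with (3b) and (12), gives

$$|y_k^Tp_{k+1}|=\frac{|s_k^Tg_{k+1}|}{\gamma_{k+1}}\le\frac{\delta_k}{\gamma_{k+1}}=O(h).\tag{15}$$

Since $y_k^Tp_k=\rho_k/\delta_k\ge1-c_2$, we obtain $|y_k^Tq_k|\ge c$.

The plane $\mathcal S_{k+1}$ has the orthogonal basis $g_{k+1}$, $u$, where

$$u=p_{k+1}+g_{k+1}/\|g_{k+1}\|^2,\qquad\|u\|\ge a/2.$$

We have $g_{k+1}^Ty_k=O(h)$ and $g_{k+1}^Tq_k=-\rho_k/\delta_k=O(1)$. Also $u^Ty_k=O(h)$ by (15), and $|u^Tq_k|\le\|u\|^2/2$ by (11). Hence $y_k^TP_{k+1}q_k=O(h)$, and so

$$\|\Pi_{k+1}y_k\|\,\|q_k\|\ge|y_k^T\Pi_{k+1}q_k|\ge c.$$

In particular $\Pi_{k+1}\neq0$. By (8), $B_{k+1}\succeq y_ky_k^T/\rho_k$. Therefore

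$$\tau_{k+1}\ge\frac{\|\Pi_{k+1}y_k\|^2}{n\rho_k}\ge\frac{c}{\rho_k\|q_k\|^2}.\tag{16}$$

*Step 2: the direction hardly turns.* By (9), $\gamma_{k+1}q_kq_k^T\preceq\tilde K_k+\rho_kp_kp_k^T$. Multiply on both sides by $\Pi_k$, noting that $\Pi_kp_k=0$ and $\Pi_k\tilde K_k\Pi_k=\Pi_k/\tau_k$. For $k\in J$ with $k>j$, (16), (4) and (12) then give

$$\|\Pi_kq_k\|^2\le\frac1{\tau_k\gamma_{k+1}}\le C\,\frac{\rho_{k-1}}{\gamma_{k+1}}\|q_{k-1}\|^2\le Ch\|q_{k-1}\|^2.$$

By (11), the sum of these $\|\Pi_kq_k\|$ is $O(a\sqrt h)$.

Within $\mathcal S_k$, the direction orthogonal to $p_k$ is that of $v_k=g_k+p_k/\|p_k\|^2$, and $\|v_k\|\ge\varepsilon/2$. Since $g_k^Tq_k=-y_k^Tp_{k+1}$, (15) and (12) give

$$|v_k^Tq_k|\le\frac{\delta_k}{\gamma_{k+1}}+\frac{4\|q_k\|}{3a}.$$

By (11) and (12), the sum of these quantities over $J$ is $O(1)$.

Thus the norms of the components of $q_k$ orthogonal to $p_k$, for $k\in J$ with $k>j$, add up to $o(a)$. The angle between $p_k$ and $p_{k+1}=p_k+q_k$ is acute, and $\|p_{k+1}\|\ge3a/4$. So the sum of these angles tends to zero. The first side of the polygon has length at most $h\to0$. Hence $\varphi$ is a segment on which $f\equiv f_*$, which is the desired contradiction.

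Finally, an analytic function which is constant on a segment of $\mathcal I_0$ is constant on the whole line through it. That line would lie in the bounded set $\mathcal I_0$, which is impossible. □

For example, Theorem 4 applies to the least squares error of a multilayer perceptron with sigmoidal activations, the application considered in [1], once a weight decay term $\alpha\|x\|^2$ with $\alpha>0$ is added.

**Remark 5.** Our proofs use (1) and the fact that $\tilde B_k$ is a projection of $B_k$. They do not cover $\mathcal L$QN methods with a fixed algebra, nor the hybrid method of [2, Section 7]. We also leave open whether Theorem 3 holds without (3c), and whether Theorem 4 holds for BFGS when $n\ge3$.
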